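# AN ENERGY PROOF OF THE CONVERGENCE ESTIMATE FOR THE LINEAR INEXACT UZAWA ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider symmetric saddle point problems with a zero lower right block and with a positive definite upper left block and Schur complement. Bramble, Pasciak and Vassilev proved an explicit contraction estimate for the linear inexact Uzawa algorithm when its symmetric preconditioners dominate these two operators. We give a short proof of their theorem, with the same norm and the same factor. The Schur complement preconditioner is written as the exact Schur complement of a modified upper left block. The estimate then follows by expanding two squares and applying the Schwarz inequality. The argument uses no symmetrization, operator square roots or eigenvalue analysis, and it covers non-strict domination without a passage to the limit.

**Key words.** saddle point problems, inexact Uzawa algorithm, preconditioners, energy estimates

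**AMS subject classifications.** 65F10, 65N30

## 1. Introduction.

This paper gives an elementary proof of the main theorem of Bramble, Pasciak and Vassilev [2] on the inexact Uzawa method. The method is used for the indefinite systems produced by discretizations of the Stokes equations and by mixed finite elements.

Let $H_1$ and $H_2$ be real Hilbert spaces of finite dimension, with both inner products written $(\cdot,\cdot)$. Given $F\in H_1$ and $G\in H_2$, we seek $X\in H_1$ and $Y\in H_2$ with

$$
\begin{pmatrix} A & B^T\\ B & 0\end{pmatrix}\begin{pmatrix}X\\ Y\end{pmatrix}=\begin{pmatrix}F\\ G\end{pmatrix}. \tag{1.1}
$$

The operator $A$ is symmetric and positive definite on $H_1$, and $B:H_1\to H_2$ has adjoint $B^T$. We assume that the Schur complement

$$
S=BA^{-1}B^T
$$

is positive definite. This is the inf-sup condition, and it makes (1.1) uniquely solvable.

Uzawa's iteration [1] solves a system with $A$ at every step. The inexact version, studied in [2], [4] and [9], applies only the inverses of preconditioners $Q_A$ for $A$ and $Q_B$ for $S$. The theorem of [2] gives an explicit contraction factor when $Q_A-A$ is positive definite and $Q_B-S$ is positive semidefinite.

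The derivations of this factor that we know are spectral. In [2], the error operator is symmetrized, and its positive and negative eigenvalues are bounded by two different arguments. Zulehner [11] used transformations to symmetric eigenvalue problems to treat a wider range of preconditioners. Neumüller and Smears [7, Section 3.1] give a compact version of his argument, for a different norm and different scaling conditions. Chen and Wu [3] apply symmetrization and eigenvalue estimates to related iterations. Norm estimates for a larger family of methods are given by Notay [8].

There is also a classical energy argument for iterations of this type, in which each error equation is tested with the corresponding error; see Temam [10, Chapter I]. We show that such an argument yields exactly the factor of [2] once the problem is written in suitable variables. We split

$$
Q_A=C+D+R,\qquad A=C+D,\qquad BC^{-1}B^T=Q_B,
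$$

so that $R$ measures the inexactness of $Q_A$ and $D$ that of $Q_B$. Both defects then act on $H_1$, and a single operator inequality controls them together. The construction of $C$ comes from the augmented Lagrangian identity

$$
\bigl(B(A+B^TWB)^{-1}B^T\bigr)^{-1}=S^{-1}+W
$$

(cf. [5], [6]), used here with a negative semidefinite weight $W$. Neither this identity nor energy testing is new. Our contribution is the proof obtained by combining them, and it relies on no result from the cited papers. The nonlinear algorithm of [2, Section 4] is not considered.

Section 2 states the algorithm and the hypotheses. Section 3 contains the theorem, its proof and a comparison with the earlier arguments.

## 2. The linear inexact Uzawa algorithm.

Let $Q_A$ and $Q_B$ be symmetric positive definite operators on $H_1$ and $H_2$, respectively.

**ALGORITHM 2.1 (INEXACT UZAWA).** *Starting from any $X_0\in H_1$ and $Y_0\in H_2$, compute, for $i=0,1,\dots$,*

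$$
\begin{aligned}
X_{i+1}&=X_i+Q_A^{-1}\bigl(F-AX_i-B^TY_i\bigr),\\
Y_{i+1}&=Y_i+Q_B^{-1}\bigl(BX_{i+1}-G\bigr).
\end{aligned}\tag{2.1}
$$

For symmetric operators, $K\le L$ means that $L-K$ is positive semidefinite. For $L\ge0$ we write $\|U\|_L=(LU,U)^{1/2}$. Inversion reverses the order of positive definite operators, because $(L^{-1}V,V)=\max_U\{2(V,U)-(LU,U)\}$.

The hypotheses are that, for some $\gamma,\delta\in[0,1)$,

$$
(1-\gamma)Q_B\le S\le Q_B \tag{2.2}
$$

and

$$
(1-\delta)Q_A\le A\le Q_A. \tag{2.3}
$$

Set $R=Q_A-A$. As in [2], the error $e_i=(X-X_i,\,Y-Y_i)$ is measured by

$$
|\!|\!|e_i|\!|\!|^2=\|X-X_i\|_R^2+\|Y-Y_i\|_{Q_B}^2 .
$$

The theorem in [2] also assumes that $R$ is positive definite, which makes $|\!|\!|\cdot|\!|\!|$ a norm. We do not need this assumption and allow $|\!|\!|\cdot|\!|\!|$ to be a seminorm.

## 3. Energy analysis of the inexact Uzawa algorithm.

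In this section we prove the following theorem, which is due to Bramble, Pasciak and Vassilev [2, Section 3].

**THEOREM 1.** *Suppose that (2.2) and (2.3) hold with $\gamma,\delta\in[0,1)$. Then the errors of Algorithm 2.1 satisfy*

$$
|\!|\!|e_i|\!|\!|\le\rho^i\,|\!|\!|e_0|\!|\!|,\qquad i=1,2,\dots,
$$

*with*

$$
\rho=\frac{\gamma(1-\delta)+\sqrt{\gamma^2(1-\delta)^2+4\delta}}{2}.
$$

*Remark 3.1.* The number $\rho$ is the larger root of $t^2-\gamma(1-\delta)t-\delta$. This polynomial is nonpositive at $t=0$ and equals $(1-\gamma)(1-\delta)>0$ at $t=1$. Hence

$$
\rho^2=\gamma(1-\delta)\rho+\delta,\qquad 0\le\rho<1. \tag{3.1}
$$

We first exhibit $Q_B$ as an exact Schur complement.

**LEMMA 3.1.** *Suppose that (2.2) holds with $\gamma\in[0,1)$, and put*

$$
D=B^T(S^{-1}-Q_B^{-1})B,\qquad C=A-D.
$$

*Then $0\le D\le\gamma A$, so that $C$ is positive definite, and*

$$
B^TQ_B^{-1}B\le C,\qquad BC^{-1}B^T=Q_B. \tag{3.2}
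$$

*Proof.* The operator $A^{-1}B^TS^{-1}B$ is idempotent and symmetric in the inner product $(A\cdot,\cdot)$. It is thus an orthogonal projection, so $B^TS^{-1}B\le A$. Subtracting $D$ gives the inequality in (3.2). Inverting (2.2) gives $0\le S^{-1}-Q_B^{-1}\le\gamma S^{-1}$, whence $0\le D\le\gamma A$. Finally, the definition of $C$ gives $CA^{-1}B^T=B^TQ_B^{-1}S$. Multiplying by $BC^{-1}$ on the left and by $S^{-1}Q_B$ on the right yields the identity in (3.2). ∎

*Proof of Theorem 1.* Write $e_i=(x,y)$, $e_{i+1}=(u,v)$ and $h=x-u$. By (1.1) and (2.1),

$$
Rh=Au+B^Ty,\qquad Q_Bv=Q_By+Bu.
$$

In terms of $z=u+C^{-1}B^Ty$, and by (3.2), these equations read

$$
Rh=Du+Cz,\qquad Q_Bv=Bz. \tag{3.3}
$$

It also follows from (3.2) that $\|y\|_{Q_B}=\|z-u\|_C$ and $\|v\|_{Q_B}\le\|z\|_C$. The latter gives

$$
|\!|\!|e_{i+1}|\!|\!|^2\le\|u\|_R^2+\|z\|_C^2. \tag{3.4}
$$

The former gives $|\!|\!|e_i|\!|\!|^2=\|u+h\|_R^2+\|z-u\|_C^2$. When these squares are expanded, the cross terms add up to $2(Rh-Cz,u)=2\|u\|_D^2$. Thus

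$$
|\!|\!|e_i|\!|\!|^2=\bigl(\|u\|_R^2+\|z\|_C^2\bigr)+\bigl(\|h\|_R^2+2\|u\|_D^2+\|u\|_C^2\bigr). \tag{3.5}
$$

If $\rho=0$, then $\gamma=\delta=0$ and $R=D=0$, so $z=0$ and $|\!|\!|e_{i+1}|\!|\!|=0$. Otherwise, define the positive numbers

$$
a=\rho^{-2}-1,\qquad b=\rho^{-1}-1,
$$

and note that $a/b=b+2$. By (2.3), Lemma 3.1 and (3.1),

$$
aR+\frac1\rho D\le\Bigl(\frac{a\delta}{1-\delta}+\frac\gamma\rho\Bigr)A=A,
\qquad\text{that is,}\qquad aR+bD\le C. \tag{3.6}
$$

Testing the first equation of (3.3) with $z$, and applying the Schwarz inequality and then (3.6), we obtain

$$
\|z\|_C^2=(Rh,z)-(Du,z)\le\Bigl(\frac1a\|h\|_R^2+\frac1b\|u\|_D^2\Bigr)^{1/2}\|z\|_C .
$$

This gives the first of the following inequalities, and the second is (3.6) applied to $u$:

$$
\begin{aligned}
a\|z\|_C^2&\le\|h\|_R^2+(b+2)\|u\|_D^2,\\
a\|u\|_R^2&\le\|u\|_C^2-b\|u\|_D^2 .
\end{aligned}
$$

Their sum says that the second bracket in (3.5) is at least $a$ times the first. Since $1+a=\rho^{-2}$, (3.4) now yields $|\!|\!|e_{i+1}|\!|\!|\le\rho\,|\!|\!|e_i|\!|\!|$. The theorem follows by induction. ∎

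The identity (3.5) also gives the componentwise estimates of [2, Corollary 3.1]. They show that both components converge even when $R$ is singular.

**COROLLARY 3.1.** *Under the hypotheses of Theorem 1, for $i=1,2,\dots$ and with $\rho^0=1$,*

$$
\|Y-Y_i\|_{Q_B}\le\rho^i\,|\!|\!|e_0|\!|\!|,\qquad
\|X-X_i\|_A\le\|X-X_i\|_{Q_A}\le\rho^{i-1}\,|\!|\!|e_0|\!|\!| .
$$

*Proof.* The first estimate is contained in Theorem 1. Since $Q_A=R+D+C$, the right side of (3.5) is at least $\|u\|_{Q_A}^2$. Hence $\|X-X_i\|_{Q_A}\le|\!|\!|e_{i-1}|\!|\!|$, and the second estimate follows from Theorem 1 and (2.3). ∎

*Remark 3.2.* The one-step factor $\rho$ cannot be lowered for any $\gamma,\delta\in[0,1)$. Take $H_1=H_2=\mathbb R$ and

$$
A=1-\delta,\qquad B=Q_A=1,\qquad Q_B^{-1}=(1-\gamma)(1-\delta).
$$

Then (2.2) and (2.3) hold. By (3.1), the error $e_0=(1,\rho+\delta)$ is mapped to $e_1=\rho\,(-1,\rho+\delta)$, so $|\!|\!|e_1|\!|\!|=\rho\,|\!|\!|e_0|\!|\!|$.

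*Remark 3.3.* The proof in [2] forms the block error operator and factors it to reduce its norm to the spectrum of a symmetric operator. It bounds the positive eigenvalues by rescaling with $(I-Q_A^{-1}A)^{1/2}$ and eliminating one component in a second eigenvalue problem. The negative eigenvalues require another elimination. When $R$ is singular, $Q_A$ is perturbed and a limit is taken. Zulehner's argument, as presented in [7], avoids the square root but keeps the factorization, the reduction to a symmetric eigenvalue problem and the two sign cases.

None of these steps occurs above. The only auxiliary estimate shared with [2] is a bound on $B$, which appears there as (3.19) and here as $B^TS^{-1}B\le A$. The formula for $\rho$ is exactly the condition that the scalar coefficient in (3.6) equal one. The spectral approach of [7] and [11] does apply to preconditioners that violate the upper bounds in (2.2) or (2.3), and we make no claim about those.

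## REFERENCES

[1] K. ARROW, L. HURWICZ, AND H. UZAWA, *Studies in Linear and Non-Linear Programming*, Stanford University Press, Stanford, CA, 1958.

[2] J. H. BRAMBLE, J. E. PASCIAK, AND A. T. VASSILEV, *Analysis of the inexact Uzawa algorithm for saddle point problems*, SIAM J. Numer. Anal., 34 (1997), pp. 1072–1092.

[3] L. CHEN AND Y. WU, *Convergence analysis for a class of iterative methods for solving saddle point systems*, arXiv:1710.03409, 2017.

[4] H. C. ELMAN AND G. H. GOLUB, *Inexact and preconditioned Uzawa algorithms for saddle point problems*, SIAM J. Numer. Anal., 31 (1994), pp. 1645–1661.

[5] M. FORTIN AND R. GLOWINSKI, *Augmented Lagrangian Methods: Applications to the Numerical Solution of Boundary-Value Problems*, North-Holland, Amsterdam, 1983.

[6] G. H. GOLUB AND C. GREIF, *On solving block-structured indefinite linear systems*, SIAM J. Sci. Comput., 24 (2003), pp. 2076–2092.

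[7] M. NEUMÜLLER AND I. SMEARS, *Time-parallel iterative solvers for parabolic evolution equations*, arXiv:1802.08126, 2018.

[8] Y. NOTAY, *Convergence of some iterative methods for symmetric saddle point linear systems*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 122–146.

[9] W. QUECK, *The convergence factor of preconditioned algorithms of the Arrow–Hurwicz type*, SIAM J. Numer. Anal., 26 (1989), pp. 1016–1030.

[10] R. TEMAM, *Navier–Stokes Equations: Theory and Numerical Analysis*, North-Holland, Amsterdam, 1977.

[11] W. ZULEHNER, *Analysis of iterative methods for saddle point problems: a unified approach*, Math. Comp., 71 (2002), pp. 479–505.
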